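# Lost for Good? Restoring Monotonicity and Asynchrony in Abstractions of Multi-Threaded Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared-variable program is *asynchronous*, since a step changes the local state of only one thread, and *monotone*, since additional threads disable nothing. The parametric predicate abstraction of Kaiser, Kroening and Wahl can lose both properties. We determine for which predicate languages they can be restored by a system whose command traces lie between those of the program and those of the abstraction. For programs whose initial condition may relate pairs of threads, as distinct thread identifiers do, the answers are two dividing lines of model theory. A language closed under Boolean operations always admits such a well-structured system exactly if its formulas are *stable*. A language closed under conjunction and disjunction always admits such a Petri net exactly if its formulas are *equational*. For Presburger programs of this kind, verification at the precision of the abstraction is elementary for positive combinations of linear equations, Ackermann-complete once negation is added, and impossible once order is added. For finite sets of single-thread predicates we give an exact Petri net criterion that needs no pairwise initial conditions. We also show that the monotone closure of the original work is, contrary to its main theorem, not safety-equivalent to the abstraction.

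## 1 Introduction

This paper concerns the verification of programs that are run by an unknown number of threads and operate on unbounded data. Kaiser, Kroening and Wahl [15] abstract such a program against *inter-thread* predicates, such as "my ticket differs from that of every other thread". The result is a finite template $\tilde P$ that can be instantiated for any number of threads.

They observe two losses. In the abstraction, a step may change the state of passive threads, which rules out Petri net algorithms. A passive thread may also block a step, which rules out the theory of well-structured systems. They accept the first loss. Against the second they propose a monotone closure, and state that it costs no precision.

That statement is false. With two ticket locks, no terminating sound analysis is as precise as $\tilde P$ (Section 2.2). The question behind their work is therefore open: when can the lost structure be recovered at no cost in precision?

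We show that the answer is determined by the predicate language. There are three kinds of formulas:

- **equational** formulas, such as $l=s$ or $l\cdot l_P=s+1$;
- **stable** formulas, which also include $\mathit{id}\ne \mathit{id}_P$;
- **unstable** formulas, such as $l<l_P$, which order arbitrarily long sequences.

Stable predicates allow monotonicity to be restored. The closure of [15] adds transitions, whereas our construction removes some. Once many threads share an abstract state, we pretend that one more such thread exists and never moves. Stability makes this sound even if no data value for that thread exists.

Equational predicates allow asynchrony to be restored too. All but boundedly many threads can follow a bounded number of representatives, and so become tokens of a Petri net. Neither construction restricts the program's commands or its data domain.

To summarize, the main contribution is a pair of exact characterizations (Theorem 15): stability for monotonicity, over languages closed under Boolean operations, and equationality for asynchrony, over languages closed under $\wedge$ and $\vee$. They separate elementary, Ackermannian and undecidable verification problems (Theorem 16). The necessity directions use initial conditions on pairs of threads. Both constructions, the ticket counterexample and our criterion for single-thread predicates (Theorem 18) also apply to the unextended model of [15]. All proofs are in the appendix.

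## 2 Parametric Abstractions and Their Repairs

### 2.1 Input Programs and Templates

A *program* $P$ has a set $S$ of shared states, a set $L$ of local values, finitely many *commands*, each a binary relation on $S\times L$, and an initial condition $I\subseteq S\times L\times L$.

A state $(s;x_1,\dots,x_n)$, with $n\ge2$, is initial if $I(s,x_a,x_p)$ for all $a\ne p$. The program is *plain* if $I$ ignores its third argument, as in [15]. In a step, one *active* thread $a$ applies a command to $(s,x_a)$. The other threads are *passive*.

We write $\mathrm{Tr}(P)$ for the set of command sequences of finite executions, over all $n$. A system is *safe* if none of its traces contains the distinguished command $\mathsf{err}$.

Fix a set $\mathcal Q$ of predicates $Q_1,\dots,Q_m\subseteq S\times L\times L$. A predicate is *single-thread* if it ignores its third argument. In formulas, the variables of that argument carry the subscript $P$. The *colour* of thread $a$ in state $v$ is
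$$\alpha_a(v)=\{i : Q_i(s,x_a,x_p)\text{ for all }p\ne a\}.$$

A *move* is a triple $\tau=(c,e,c')$ of a colour, a command and a colour. The *template* consists of the following finite relations.

- $R_\tau$ contains $(z,z')$ if some step of $P$ with command $e$ takes the active thread from colour $c$ to $c'$ and a passive thread from $z$ to $z'$. The step may have any number of threads and need not be reachable.
- $\tilde I$ contains the colour pairs of distinct threads in initial states.

The states of the *parametric abstraction* $\tilde P$ are tuples of at least two colours. A tuple is initial if one entry is $\tilde I$-related to all the others. A transition with move $\tau=(c,e,c')$ has label $e$, changes one entry from $c$ to $c'$, and changes every other entry along $R_\tau$. This is the abstraction of [15], with transitions labelled by commands. By their saturation argument, $4m+2$ threads suffice to compute the template.

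A labelled transition system is *well-structured* [2, 12] if its states are well quasi-ordered and, whenever $u\to u'$ and $u\preceq w$, there is a transition $w\to w'\succeq u'$ with the same label. We allow silent transitions in such systems and in Petri nets. Petri nets model asynchronous programs with finite data [14].

**Definition 1.** A *repair* of $(P,\mathcal Q)$ is a system $W$ with
$$\mathrm{Tr}(P)\subseteq \mathrm{Tr}(W)\subseteq \mathrm{Tr}(\tilde P).$$
A *precise analysis* is a terminating algorithm that accepts $(P,\mathcal Q)$ whenever $\tilde P$ is safe and rejects it whenever $P$ is unsafe.

Deciding the safety of a repair is a precise analysis.

### 2.2 Two Ticket Locks

A *counter machine* has finite control and counters $\kappa$, initially zero. Its instructions are $\mathsf{inc}_\kappa$, $\mathsf{dec}_\kappa$ (blocked at zero), and either tests $\mathsf{zero}_\kappa$ or resets $\mathsf{reset}_\kappa$. In a final state it can execute $\mathsf{err}$. We say that $(P,\mathcal Q)$ *simulates* the machine if $\mathrm{Tr}(P)$ and $\mathrm{Tr}(\tilde P)$ both equal its trace set.

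*Control variables* are variables with finite range. Our simulating programs have one command per instruction and keep the machine state in a shared control variable. The set $\mathcal Q$ always includes tests for all values of all control variables, so $\tilde P$ follows control exactly.

Represent counter $\kappa$ by the queue of a ticket lock, with shared variables $s_\kappa,t_\kappa\in\mathbb N$. Initially all data variables are $0$ and all threads are idle.

| command | guard | effect |
|---|---|---|
| $\mathsf{inc}_\kappa$ | $pc=\mathsf{idle}$ | $l:=t_\kappa;\ t_\kappa:=t_\kappa+1;\ pc:=\kappa$ |
| $\mathsf{dec}_\kappa$ | $pc=\kappa\wedge l=s_\kappa$ | $s_\kappa:=s_\kappa+1;\ pc:=\mathsf{idle}$ |
| $\mathsf{zero}_\kappa$ | $s_\kappa=t_\kappa$ | none |

The only data predicate is
$$J=\bigwedge_\kappa\Big[s_\kappa\le t_\kappa\wedge(pc=\kappa\Rightarrow s_\kappa\le l<t_\kappa)\wedge(pc_P=\kappa\Rightarrow l_P<t_\kappa)\wedge(pc=pc_P=\kappa\Rightarrow l\ne l_P)\Big].$$

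**Theorem 2.** *These plain programs simulate counter machines with zero tests, and have no precise analysis even with two locks. For one of them, $\tilde P$ is safe and its monotone closure is unsafe.*

This refutes [15, Theorem 11]. The proof there needs that deleting threads from a safe abstract state leaves a safe abstract state. Monotonicity of $P$ concerns concrete executions and does not give this.

### 2.3 Stable and Equational Predicates

Let $E$ be a binary relation. Sequences $a_1,\dots,a_d$ and $b_1,\dots,b_d$ form

- a *ladder* of length $d$ if $E(a_j,b_k)\Leftrightarrow j<k$;
- a *semi-ladder* of length $d$ if $E(a_j,b_k)$ for $j<k$, and $\neg E(a_k,b_k)$ for all $k$.

Every ladder is a semi-ladder. Reversing the indices shows that transposing $E$ preserves the existence of both.

**Definition 3.** A predicate is *$d$-stable* (*$d$-equational*) if it has no ladder (semi-ladder) of length $d$ when any one of its three arguments is set against the other two. A formula over a fixed data structure is *stable* (*equational*) if its ladders (semi-ladders) have bounded length under every partition of its variables into two parts.

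These notions come from model theory [20, 23]. We always take $d\ge3$.

A linear equation or congruence has the form $f(a)=g(b)$ under every partition, so it has no semi-ladder of length 3. Polynomial equations over $\mathbb Z$ are equational too. A semi-ladder gives a nonsingular triangular matrix of values, whose rank is at most the number of monomials. Over $\mathbb Z$, disequality is stable but not equational, and $<$ is unstable.

For a set $\Phi$ of formulas, let $\Phi^+$ be generated from $\Phi$ and all tests on single control variables by substitution of variables, $\wedge$ and $\vee$. Let $\Phi^\pm$ also allow $\neg$.

**Lemma 4.** *If all formulas of $\Phi$ are equational, so are those of $\Phi^+$. If all are stable, so are those of $\Phi^\pm$. The bound $d$ for a combination is elementary in the number of its atoms and their bounds.*

## 3 Restoring Monotonicity

In Section 2.2, the abstraction empties a large population one thread at a time and then observes that it is gone. The following restriction of $\tilde P$ forbids this.

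**Definition 5.** The *monotone core* $W_N$ has as states the pairs $(Z,\mathbf c)$, where $\mathbf c$ is a state of $\tilde P$, taken up to permutation, and $Z$ is a set of colours containing every colour that occurs at least $N$ times in $\mathbf c$. The pair is initial if $\mathbf c$ is.

There is a transition $(Z,\mathbf c)\to(Z',\mathbf c')$ if $\tilde P$ has a transition $\mathbf c\to\mathbf c'$ with some move $\tau$ such that every $z\in Z$ has an $R_\tau$-successor in $Z'$. Its label is the command of $\tau$.

**Lemma 6.** *$W_N$ is well-structured, and $\mathrm{Tr}(W_N)\subseteq\mathrm{Tr}(\tilde P)$. Its safety is decidable in Ackermannian time from $N$ and the template.*

The set $Z$ records the colours of *ghosts*, which are added threads that never become active. For soundness we must be able to add a ghost of any crowded colour without disturbing the other threads. Copying a thread fails for $\mathit{id}\neq \mathit{id}_P$, and the data domain may have no suitable unused value. We therefore enlarge the domain in a way that the template cannot detect.

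**Definition 7.** Let $b=4m+2d+3$. An *extension* is a set $L^*\supseteq L$ with relations $Q_i^*\subseteq S\times L^*\times L^*$ satisfying the following. For all $S_0\subseteq S$ and $X\subseteq L^*$, each of size at most $b$, there is a map $h:X\to L$, the identity on $X\cap L$, with
$$Q^*_i(s,x,y)\Leftrightarrow Q_i(s,h(x),h(y))\qquad\text{for all } i,\ s\in S_0,\ x,y\in X.$$

In a state over an extension, colours are computed using the $Q_i^*$.

**Lemma 8.** *There is a primitive recursive function $N(m,d)$ with the following property. Suppose that all predicates are $d$-stable, and that $N(m,d)$ threads have colour $z$ in a state over an extension. Then one can enlarge the extension and add threads so that all old threads keep their colours and some new thread has colour $z$.*

The new thread answers every predicate by a majority vote among suitably chosen old threads. Its false predicates need witnesses, which are constructed by the same vote.

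**Theorem 9.** *If all predicates are $d$-stable, then $W_{N(m,d)}$ is a repair of $(P,\mathcal Q)$, for every program $P$.*

## 4 Restoring Asynchrony

The core still updates all passive threads at once, which a Petri net cannot do. A net can, however, update a bounded number of representatives and let tokens inherit their colours.

**Definition 10.** The *carrier net* $A_M$ is a Petri net with finite control. The control stores the colours of at most $M$ *carriers* and at most $M$ *explicit threads*. Each carrier has two places. A token on either is a thread that *rides* the carrier and has its colour.

- *Between steps*, silent transitions may add a carrier, let an explicit thread board a carrier of its colour, let a rider become explicit, or move a rider from its carrier's second place to the first.
- *Initially*, the net silently creates one explicit thread of some colour $c$, and one or more explicit threads of colours $z$ with $(c,z)\in\tilde I$. The transitions of the previous item are available meanwhile.
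- *A step* with move $\tau=(c,e,c')$ has label $e$. It changes one explicit thread from $c$ to $c'$, changes all other explicit threads and all carriers along $R_\tau$, and may add carriers.
- *A silent transfer phase* follows each step and may end at any time. In it, a token may pass from the first place of carrier $i$ to the second place of carrier $j$ if the old colour of $i$ is $R_\tau$-related to the new colour of $j$.

Consider an execution $\mathbf c_0\to\dots\to\mathbf c_T$ of $\tilde P$ with moves $\tau_0,\dots,\tau_{T-1}$. A *route graph* for it is a directed graph $H$ on some pairs $(t,z)$ of a time and a colour. Every edge must have the form $(t,z)\to(t+1,z')$ with $(z,z')\in R_{\tau_t}$, and every vertex with $t<T$ must have a successor. An *antichain* is a set of vertices none of which reaches another.

**Lemma 11.** *$\mathrm{Tr}(A_M)\subseteq\mathrm{Tr}(\tilde P)$. Conversely, suppose an execution of $\tilde P$ has a route graph $H$ whose antichains have size at most $M$, and at each time $t$ at most $B$ threads have a colour $z$ with $(t,z)\notin H$. If $M\ge 2B+1$, then $A_M$ has the trace of this execution.*

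For equational predicates, every trace of $P$ has such a route graph, with bounds independent of its length and of the number of threads.

**Theorem 12.** *Let all predicates be $d$-equational, and put $r=4^m$ and $M=2^m\,md\,r^{2dr}$. Then $A_M$ is a repair of $(P,\mathcal Q)$, for every program $P$.*

## 5 Classifying Predicate Languages

### 5.1 Inter-Thread Predicates

A single formula that violates either hypothesis suffices to simulate counter machines.

**Lemma 13.** *(a) If $\varphi$ is unstable, every two-counter machine with zero tests is simulated using predicates from $\{\varphi\}^\pm$.*

*(b) If $\varphi$ is not equational, every counter machine with resets is simulated using predicates from $\{\varphi\}^+$.*

*The programs are quantifier-free over $\varphi$ and equality, have pairwise initial conditions, and are computable from the machine in polynomial time.*

Let $\mathcal L_{\mathsf{zero}}$ and $\mathcal L_{\mathsf{reset}}$ be the trace sets of the machines with one non-final state, one counter, and the instructions $\mathsf{inc},\mathsf{dec},\mathsf{zero}$, respectively $\mathsf{inc},\mathsf{dec},\mathsf{reset}$.

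**Lemma 14.** *No well-structured system has trace set $\mathcal L_{\mathsf{zero}}$. No Petri net has trace set $\mathcal L_{\mathsf{reset}}$.*

**Theorem 15.** *Let $\Phi$ be any set of formulas over a data structure, and let $P$ range over programs with data and control variables and pairwise initial conditions.*

*(a) Every $(P,\mathcal Q)$ with $\mathcal Q\subseteq\Phi^\pm$ has a well-structured repair exactly if every formula of $\Phi$ is stable.*

*(b) Every $(P,\mathcal Q)$ with $\mathcal Q\subseteq\Phi^+$ has a Petri net repair exactly if every formula of $\Phi$ is equational.*

The same boundaries govern all precise analyses, whether or not they construct a repair.

**Theorem 16.** *Given the template and $d$, there is a precise analysis that takes elementary time for $d$-equational predicates, and one that takes Ackermannian time for $d$-stable predicates.*

*Conversely, allow pairwise initial conditions. If $\Phi$ contains a non-equational formula, every precise analysis for $\Phi^+$ solves an Ackermann-hard problem. If $\Phi$ contains an unstable formula, there is no precise analysis for $\Phi^\pm$.*

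**Corollary 17.** *For Presburger-definable programs with pairwise initial conditions, precise analysis has the following cost.*

| predicates built from control tests and | cost |
|---|---|
| linear equations, congruences, $\wedge$, $\vee$ | elementary |
| these and $\neg$ | Ackermann-complete |
| these, $\neg$ and $<$ | impossible |

### 5.2 Single-Thread Predicates

Asynchrony is already lost with single-thread predicates that mix shared and local variables [7]. Here we can classify each individual predicate set.

A thread's colour is now a function $\chi(s,x)$. An *expiry chain* of length $K$ consists of a colour $z$, a set of colours $A\not\ni z$, and shared states $s_1,\dots,s_K$ such that

- each $s_k$ has some $x$ with $\chi(s_k,x)=z$, and
- $\chi(s_k,x)\in A\cup\{z\}$ implies $\chi(s_{k+1},x)\in A$, for all $x$ and all $k<K$.

**Theorem 18.** *Let $\mathcal Q$ be a finite set of single-thread predicates over $S$ and $L$. All programs over $S$ and $L$, extended by tracked control variables, have Petri net repairs exactly if the expiry chains of $\mathcal Q$ have bounded length. Otherwise some plain program has no such repair.*

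Over $\mathbb Z$, for example, the broadcasts caused by $l<s$ alone can always be eliminated. Those caused by $l<s$ together with $l=s$ cannot.

## 6 Comparison with Related Work

Inter-thread abstraction, the template, its saturation bound and both losses are due to Kaiser, Kroening and Wahl [15]. Their closure follows earlier methods that enforce monotonicity by discarding blocking processes [4, 5]. Such approximations can be refined using counterexamples [3]. Theorem 2 shows that no sound refinement scheme can always terminate with the precision of $\tilde P$. Donaldson et al. [7] use broadcasts to abstract mixed predicates, and Theorem 18 says when these can be avoided.

Lasota [16] studies which data domains make Petri nets with data decidable. Abdulla et al. [1] classify parameterized register programs with equality tests, and show that fresh values cause undecidability with two shared and two local registers. Those results restrict the program and decide its safety. Our upper bounds restrict only the predicates, and match the precision of the abstraction. Proof spaces [10] and the study of invariant inference in [19] also ask when reasoning with a fixed vocabulary is decidable. We know of no earlier characterization of the predicate languages that permit either kind of repair.

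Several of our tools are borrowed. Majority voting in Lemma 8 is a finite form of Shelah's average types [23], and the Ramsey argument behind it is standard in stability theory (see also [17]). Equations are due to Srour [20]. Fabiański et al. [9] use semi-ladders algorithmically and prove the closure property in Lemma 4; our greedy choice of ghosts in Theorem 12 resembles their collection of witnesses. Copying threads is a familiar argument [8]. Lemma 14 is a separation of the kind studied in [13], and we prove it for completeness.

## 7 Concluding Remarks

Monotonicity of a program does not ensure that its abstraction can be made monotone without loss. Stability of the predicates does, and equationality even allows a return to Petri nets. With pairwise initial conditions, both conditions are necessary for languages with the stated closure properties.

The classification leaves three cases open: inter-thread predicates for plain programs, where more languages might admit repairs; monotonicity for unstable languages without negation; and the existential abstraction of [15], which can be more precise than the template.

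# Supplemental Material

A thread *satisfies* a predicate if that predicate is in its colour. Call $J$ *inductive* if all threads satisfy it in initial states and the following holds for every step: if the active thread and a passive thread both satisfy $J$ before the step, both do afterwards. By the definition of the template, all threads then satisfy $J$ throughout every execution of $\tilde P$.

We use Ramsey's theorem with the bound $r^{rk}$ for $r$ colours on pairs and a homogeneous set of size $k$. We also use the following observation.

**(∗)** *If, on $2d$ indices, $E(a_j,b_k)$ has one truth value for all $j<k$ and the opposite value for all $j>k$, then $E$ has a ladder of length $d$.*

Indeed, reverse the indices if necessary so that $E$ holds for $j<k$, and take the elements $a_{2j}$ and $b_{2k-1}$.

## A Proof of Theorem 2

The predicate $J$ is inductive:

- It holds initially, and $\mathsf{zero}_\kappa$ changes no variable of $J$.
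- In $\mathsf{inc}_\kappa$, the active thread's $J$ says that $s_\kappa\le t_\kappa$ and that all tickets at location $\kappa$ are below $t_\kappa$. So the new ticket is in range and differs from them. Increasing $t_\kappa$ preserves all other conditions.
- In $\mathsf{dec}_\kappa$, the active thread has $s_\kappa=l<t_\kappa$, so $s_\kappa+1\le t_\kappa$. A passive thread at $\kappa$ that satisfies $J$ has a different ticket, which is thus at least $s_\kappa+1$.

In $\tilde P$, the number of threads at $\kappa$ equals the number of increments minus the number of decrements. A thread at $\kappa$ that satisfies $J$ forces $s_\kappa<t_\kappa$. It can therefore be neither active nor passive in $\mathsf{zero}_\kappa$. Hence every trace of $\tilde P$ is a trace of the machine.

Conversely, $P$ executes any machine trace given enough threads, since the threads at $\kappa$ hold exactly the tickets $s_\kappa,\dots,t_\kappa-1$. As $\mathrm{Tr}(P)\subseteq\mathrm{Tr}(\tilde P)$, the three sets coincide. A precise analysis would decide the halting problem for two-counter machines, which is undecidable [18].

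Finally, take the machine $\mathsf{inc}_1;\mathsf{zero}_1;\mathsf{err}$, and let $\mathsf{err}$ lead to the error location of [15]. Its abstraction is safe. The closure [15, Definition 10] permits every move that some passive thread can accompany, and sends blocking threads to a sink. So thread 1 can increment, and thread 2 can then execute $\mathsf{zero}_1$, sending thread 1 to the sink, followed by $\mathsf{err}$. ∎

## B Proof of Lemma 4

Substitution of variables preserves both properties. A test on one variable has no semi-ladder of length 2.

Let $\psi$ combine $q$ atoms with bound $d$, and take a ladder or semi-ladder for $\psi$ of length $r^{r(2d+1)}$, where $r=8^q$. Colour $j<k$ by the values of all atoms at $(a_j,b_k)$, $(a_k,b_j)$ and $(a_j,b_j)$. Ramsey's theorem gives $2d$ indices on which each atom is constant above, constant on, and constant below the diagonal.

If $\psi$ is positive and we began with a semi-ladder, some atom is true above the diagonal and false on it. That atom has a semi-ladder of length $d$. If we began with a ladder, some atom differs above and below, and has a ladder of length $d$ by (∗). Both cases contradict the bound. ∎

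## C Proof of Lemma 6

Forgetting $Z$ maps executions of $W_N$ to executions of $\tilde P$.

Put $(Z,\mathbf c)\preceq(Z,\mathbf c')$ if $\mathbf c'$ arises from $\mathbf c$ by adding threads with colours in $Z$. Counts outside $Z$ are below $N$, so this is a well quasi-order by Dickson's lemma. In any transition to a state with set $Z'$, each added thread can move to an $R_\tau$-successor in $Z'$. Thus $W_N$ is well-structured.

Run the backward algorithm [2, 12] from the states that enable $\mathsf{err}$. The minimal such states have at most $N2^m+2$ threads.

Suppose $(Z,\mathbf c)$ has a successor above a state $u$ with $|u|$ threads. Keep only the active thread, the threads needed to cover $u$, and those whose source colour is outside $Z$. The result lies below $(Z,\mathbf c)$ and still has a successor above $u$. So minimal predecessors have at most $|u|+N2^m+1$ threads and can be enumerated. Similarly, if an initial state lies above $u$, one with at most $|u|+1$ threads does.

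The algorithm therefore generates a bad sequence, with linearly growing sizes, in a finite disjoint union of orders $\mathbb N^k$ with $k\le2^m$. By [11], its length is bounded by Ackermann's function applied to a primitive recursive function of the parameters. ∎

## D Proof of Lemma 8

**Claim.** *For all $d$, $q$ and $K\ge3d$ there is a number $N$, primitive recursive in them, with the following property. Take $q$ families of subsets of an $N$-element set $U$, none of whose membership relations has a ladder of length $d$. Then there is $V\subseteq U$ of size $K$ such that every set in every family contains fewer than $2d$, or omits fewer than $2d$, elements of $V$.*

*Proof.* Order $U$. Colour each $2d$-element subset by recording, for each family, which 0/1 patterns its sets induce on that subset. The hypergraph Ramsey theorem gives a homogeneous $V=\{u_1<\dots<u_K\}$.

Suppose a set contains $2d$ and omits $2d$ elements of $V$. Comparing the positions of its $d$-th member and $d$-th non-member shows that it induces $1^d0^d$ or $0^d1^d$ on some subset. Reversing the order if necessary, assume the former. By homogeneity, for each $k\le d$ the same family has a set $F_k$ inducing $1^d0^d$ on $u_k,\dots,u_{k+2d-1}$. Then $u_{d+j}\in F_k\Leftrightarrow j<k$ for $j,k\le d$, which is a ladder. ∎

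Let $K=2dmb^3$ and $q=4(m+1)^3$, and take $N(m,d)$ from the claim. Consider a state over an extension $L^*$, with shared state $s_0$, and a set $U$ of $N(m,d)$ threads of colour $z$.

The $Q_i^*$ are $d$-stable. A ladder of length $d$ involves at most $d$ shared states and $2d$ values, so Definition 7 would transfer it to $Q_i$.

**Choosing the voters.** The *coordinates* are $0$ and the indices $k\in\{1,\dots,m\}\setminus z$. For $j\in U$, let $p_j^0=j$. For every other coordinate $k$, choose a thread $p_j^k\ne j$ witnessing that $Q_k^*$ is false for $j$. Let $x_j^k$ be the value of thread $p_j^k$.

For every $i$ and all coordinates $k,k'$, form the four families
$$\{j:Q_i^*(s,x_j^k,y)\},\quad \{j:Q_i^*(s,y,x_j^k)\},\quad \{j:Q_i^*(s,x_j^k,x_j^{k'})\},\quad\{j:p_j^k=p\},$$
where $s$ ranges over $S$, $y$ over $L^*$, and $p$ over threads. The first three have no ladder of length $d$, by stability. The fourth consists of disjoint sets and has none of length 3. There are at most $q$ families, so the claim yields $V\subseteq U$.

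Say that a statement holds for *almost all* $j$ if it fails for fewer than $2d$ elements of $V$. Coordinate $k$ is *pinned* if some thread equals $p_j^k$ for almost all $j$. Otherwise it is *loose*, and every thread differs from $p^k_j$ for almost all $j$. Coordinate $0$ is loose.

**The larger extension.** Obtain $L^{**}$ by adding a new value $\xi^k$ for each loose $k$. For $j\in V$, let $h_j:L^{**}\to L^*$ be the identity on $L^*$ and send $\xi^k$ to $x_j^k$. By the choice of $V$, each statement $Q_i^*(s,h_j(x),h_j(y))$ has the same truth value for almost all $j$. Define $Q_i^{**}(s,x,y)$ to be that value. On $L^*$ it agrees with $Q_i^*$.

Sets $S_0$ and $X$ of size at most $b$ give at most $mb^3$ such statements. Fewer than $2dmb^3=K$ indices dissent on any of them, so some $j\in V$ agrees on all. Compose $h_j$ with the map that Definition 7 provides for $S_0$ and $h_j(X)$. This shows that $L^{**}$ is an extension, with the same $b$.

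**The new threads.** Add one thread with value $\xi^k$ for each loose $k$.

An old thread $a$ keeps its false predicates, since their witnesses remain. Suppose it satisfies $Q_i^*$, and let $k$ be loose. Then $p_j^k\ne a$, and hence $Q_i^*(s_0,x_a,x_j^k)$, for almost all $j$. So it keeps its true predicates too.

Now consider the thread with value $\xi^0$.

- Let $i\in z$. For an old thread $p$, we have $Q_i^*(s_0,x_j^0,x_p)$ for all $j\ne p$. For loose $k\ne0$, we have $Q_i^*(s_0,x_j^0,x_j^k)$ for all $j$, because $p_j^k\neq j$. So $i$ is in its colour.
- Let $i\notin z$. Then $\neg Q_i^*(s_0,x_j^0,x_j^i)$ for all $j$. If $i$ is loose, the new thread with value $\xi^i$ witnesses falsity. If $i$ is pinned, the thread that equals almost all $p_j^i$ does.

Its colour is therefore $z$. ∎

## E Proof of Theorem 9

First consider a step over an extension in which the active thread has values in $L$ and executes a command of $P$. Let $\tau$ be its move. We claim that each passive thread $p$ changes colour along $R_\tau$.

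Keep the active thread, $p$, and one witness for each false predicate of either thread, before and after the step. This preserves the four colours concerned and leaves at most $4m+3$ values. The map of Definition 7 fixes the active thread's values, so it turns the step into a step of $P$ with the same four colours. This proves the claim.

Now replay an execution of $P$, whose threads we call *real*, starting from the trivial extension $L$. At each time, apply Lemma 8 to every colour held by at least $N(m,d)$ real threads. Keep all added threads as ghosts. Let $\mathbf c_t$ be the colours of the real threads at time $t$, computed in the presence of the ghosts, and let $Z_t$ be the set of ghost colours after these additions.

Then $(Z_t,\mathbf c_t)$ is a state of the core. Additions change no existing colour, so $\mathbf c_0$ is initial. By the claim, all passive real threads and all ghosts change colour along $R_\tau$ in each step. Thus $(Z_t,\mathbf c_t)\to(Z_{t+1},\mathbf c_{t+1})$ with the required label. Lemma 6 gives the other inclusion. ∎

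## F Proof of Lemma 11

The threads of $A_M$ start in an initial state of $\tilde P$. In a step and its transfer phase, each rider either follows its carrier or transfers once. In both cases it changes colour along $R_\tau$, as do the passive explicit threads. This proves the inclusion.

For the converse, Dilworth's theorem [6] covers the vertices of $H$ by at most $M$ chains of the reachability order. Extend each chain to a path ending at time $T$. Assign one carrier to each path, added when the path begins.

Before step $t$, make explicit the active thread and all threads whose colour lies outside $H$ at time $t$ or $t+1$. There are at most $2B+1$ of these. All other threads ride carriers of their colour. Boarding before alighting keeps the number of explicit threads within $M$, and initialization needs only $B+1$ explicit threads at a time.

Execute the step with the carriers following their paths. Each rider's required new colour is that of some carrier, and is an $R_{\tau_t}$-successor of its old colour. So it can transfer there. ∎

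## G Proof of Theorem 12

**Cloning.** Call a thread $a$ *clonable* if $Q_i(s,x_a,x_a)$ for all $i$ in its colour. Adding a copy of a clonable thread changes no colour and adds no new value.

Any $d$ threads that are non-clonable because of the same $i$ form a semi-ladder for $Q_i$. So each state has at most $B=m(d-1)$ non-clonable threads.

For $G\subseteq L$, define
$$\mathrm{cl}(G)=\{y:\text{for all } i,s,x,\ \ (\forall g\in G\ Q_i(s,x,g))\Rightarrow Q_i(s,x,y)\}.$$
This set contains $G$ and grows with $G$. A sequence in which each value lies outside the closure of its predecessors has length at most $B$. Otherwise $d$ of its members would be excluded through the same $i$, giving a semi-ladder.

**Adding ghosts.** Replay an execution of $P$. At each time, while some clonable real thread has a value outside the closure of the ghost values, add a copy of it as a ghost. Let $w_t$ be the resulting state, $s_t$ its shared state, and $G_t$ its set of ghost values. The sets $G_t$ increase and take at most $B+1\le md$ values.

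The colours of the real threads in the states $w_t$ form an execution of $\tilde P$ with the given trace. Let its moves be $\tau_t$.

**The route graph.** Put
$$\chi_t(y)=\{i:Q_i(s_t,y,x)\text{ for all values $x$ in }w_t\}.$$
Let $H$ have the vertices $(t,\chi_t(y))$ and, for $t<T$, the edges $(t,\chi_t(y))\to(t+1,\chi_{t+1}(y))$, for all $y\in\mathrm{cl}(G_t)$.

Add a passive thread with such a value $y$ to step $t$. A real thread's true predicates hold against every ghost, and hence against $y$, both before and after the step. So the move is still $\tau_t$. The added thread changes colour from $\chi_t(y)$ to $\chi_{t+1}(y)$, since subsequent cloning adds no values. Thus $H$ is a route graph.

A clonable real thread has a value $x\in\mathrm{cl}(G_t)$ and colour $\chi_t(x)$. So at most $B$ real threads lie outside $H$ at any time.

**Antichains.** Let $\rho=r^{2dr}$, and suppose an antichain has more than $M=2^m\,md\,\rho$ vertices. At most $2^m$ of them belong to any one time. It therefore contains $\rho$ vertices $(t_j,\chi_{t_j}(y_j))$ with $t_1<\dots<t_\rho$, a common ghost set $G$, and all $y_j\in\mathrm{cl}(G)$.

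Colour $j<k$ by the pair $(\chi_{t_k}(y_j),\chi_{t_j}(y_k))$. By Ramsey's theorem, after renumbering there are $2d$ indices and colours $u,u'$ such that $\chi_{t_k}(y_j)$ equals $u$ for $j<k$ and $u'$ for $j>k$.

Suppose some $i$ distinguishes $u$ from $u'$. By (∗), the relation $i\in\chi_t(y)$ has a ladder $y'_1,\dots,y'_d$, $t'_1,\dots,t'_d$. For each $k$, choose a value $x_k$ in $w_{t'_k}$ with $\neg Q_i(s_{t'_k},y'_k,x_k)$. We have $Q_i(s_{t'_k},y'_j,x_k)$ for $j<k$. This is a semi-ladder of length $d$, a contradiction.

Hence $u=u'$, and in particular $\chi_{t_2}(y_1)=\chi_{t_2}(y_3)$. Follow the edges of $y_1$ from $t_1$ to $t_2$, and those of $y_3$ from $t_2$ to $t_3$. This path joins two vertices of the antichain, a contradiction. Lemma 11 now applies. ∎

## H Proof of Lemma 13

In both parts, fix a partition $\varphi(\bar a;\bar b)$ with arbitrarily long ladders or semi-ladders. Each data variable $u$ below abbreviates a pair $(u.\bar a,u.\bar b)$ of tuples. Write $u\prec w$ for $\varphi(u.\bar a;w.\bar b)$. This relation need not be transitive.

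**(a)** A thread has two constant local variables $u,v$. Counter $\kappa$ has a shared head $h_\kappa$ and a constant shared base $\beta_\kappa$.

| command | guard | effect |
|---|---|---|
| $\mathsf{inc}_\kappa$ | $pc=\mathsf{idle}\wedge u=h_\kappa\wedge u\prec v\wedge u\not\prec\beta_\kappa$ | $h_\kappa:=v;\ pc:=\kappa$ |
| $\mathsf{dec}_\kappa$ | $pc=\kappa\wedge v=h_\kappa$ | $h_\kappa:=u;\ pc:=\mathsf{idle}$ |
| $\mathsf{zero}_\kappa$ | $h_\kappa=\beta_\kappa$ | none |

The data predicate is
$$J=(u\prec u_P\Leftrightarrow u\prec v_P)\wedge\bigwedge_\kappa\big(pc=\kappa\Rightarrow u\prec h_\kappa\wedge u\not\prec\beta_\kappa\big).$$
Initially all threads are idle, $h_\kappa=\beta_\kappa$, and $J$ holds for all pairs.

A head only changes between the active thread's $u$ and $v$. By the first conjunct of $J$, this does not affect $u\prec h_\kappa$ for a passive thread satisfying $J$. The guard of $\mathsf{inc}_\kappa$ establishes the second conjunct for the active thread. So $J$ is inductive.

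A thread at $\kappa$ that satisfies $J$ forces $h_\kappa\ne\beta_\kappa$. As in Appendix A, all traces of $\tilde P$ are machine traces.

For a machine trace of length at most $n$, take $u_0,\dots,u_{2n}$ with $u_j\prec u_k\Leftrightarrow j<k$. For $0\le j<2n$, give thread $j$ the values $(u_j,u_{j+1})$. Put $\beta_1=u_0$ and $\beta_2=u_n$. This state is initial, since $j<k\Leftrightarrow j<k+1$ whenever $j\ne k$. The program executes the trace, representing counter values $i_1,i_2$ by $h_1=u_{i_1}$ and $h_2=u_{n+i_2}$.

**(b)** Write $u\mathbin{\#}w$ for $u\prec w\vee w\prec u$. This formula is symmetric and lies in $\{\varphi\}^+$. Semi-ladders give arbitrarily long sequences with $u_j\mathbin{\#}u_k\Leftrightarrow j\ne k$. Use one local variable $l$ and shared variables $h_\kappa$.

| command | guard | effect |
|---|---|---|
| $\mathsf{inc}_\kappa$ | $pc=\mathsf{idle}$ | $l:=h_\kappa;\ pc:=\kappa$ |
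| $\mathsf{dec}_\kappa$ | $pc=\kappa\wedge\neg(l\mathbin{\#}h_\kappa)$ | $pc:=\mathsf{done}$ |
| $\mathsf{reset}_\kappa$ | $pc=\mathsf{idle}$ | $h_\kappa:=l;\ pc:=\mathsf{done}$ |

The data predicates are all $l\mathbin{\#}h_\kappa$, and
$$J=(pc\ne\mathsf{idle})\vee\Big(l\mathbin{\#}l_P\wedge\bigwedge_\kappa l\mathbin{\#}h_\kappa\Big).$$
Initially all threads are idle and $J$ holds for all pairs.

The predicate $J$ is inductive. Each of the three commands leaves the active thread non-idle. Each only copies a value between that thread and a shared variable, and a passive idle thread satisfying $J$ is already $\#$-related to that value.

Call a thread of $\tilde P$ *live for $\kappa$* if it is at $\kappa$ and does not satisfy $l\mathbin{\#}h_\kappa$. An increment adds at most one live thread, and a decrement requires and removes one. A reset leaves none, because the active thread is idle and satisfies $J$. Commands for other counters have no effect on this number. So it never exceeds the counter value, and all traces of $\tilde P$ are machine traces.

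Conversely, start with every $h_\kappa=u_0$ and threads holding $u_1,\dots,u_n$, for large $n$. Every thread that has incremented $\kappa$ since its last reset can later decrement it, up to the next reset. So $P$ has all machine traces. ∎

## I Proof of Lemma 14

Suppose a well-structured system has trace set $\mathcal L_{\mathsf{zero}}$. Let $w_n$ be the state after $\mathsf{inc}^n$ in an execution of $\mathsf{inc}^n\mathsf{dec}^n\mathsf{zero}$. There are $i<j$ with $w_i\preceq w_j$. Then $\mathsf{inc}^j\mathsf{dec}^i\mathsf{zero}$ is a trace, a contradiction.

Suppose a Petri net has trace set $\mathcal L_{\mathsf{reset}}$, and let $F$ be the set of factors of its words. Allow markings with $\omega$ entries. Call a marking *full* if the factors of its traces form exactly $F$. The initial marking is full. Choose a full marking $\mu$ with as many $\omega$ entries as possible.

Since $\mathcal L_{\mathsf{reset}}$ is closed under concatenation, it has a word $u_n$ containing as factors all words of $F$ of length at most $n$. Some run from $\mu$ has a trace with the factor
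$$\mathsf{reset}\ \mathsf{inc}^n\,\mathsf{dec}^n\,u_n .$$
The $n+1$ markings immediately after this reset and these increments are distinct. Otherwise, cutting out a loop would give a factor $\mathsf{reset}\,\mathsf{inc}^{n'}\mathsf{dec}^n$ with $n'<n$, which is not in $F$.

Choose one of these markings as $\mu_n$, different from all earlier choices. By Dickson's lemma, some subsequence of the $\mu_n$ is strictly increasing. Its limit $\mu'$ has more $\omega$ entries than $\mu$.

Every trace from $\mu'$ is a trace from some $\mu_n$, and so belongs to $F$. Conversely, for each $n$ in the subsequence, $u_n$ is a factor of a trace from $\mu_n\le\mu'$. Thus $\mu'$ is full, a contradiction. ∎

## J Proofs of Theorems 15 and 16 and Corollary 17

In Theorem 15, sufficiency follows from Lemma 4 and Theorems 9 and 12. For necessity, apply Lemma 13 to the two machines of Lemma 14. Any repair would have exactly the machine's traces, which Lemma 14 excludes.

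In Theorem 16, the net $A_M$ has elementary size, and Petri net coverability is decidable in exponential space [21]. This gives the first upper bound. Lemma 6 and Theorem 9 give the second. By Lemma 13, a precise analysis decides control-state reachability for the simulated machines. This problem is Ackermann-hard with resets [22] and undecidable with zero tests [18].

In Corollary 17, the template is computed from $4m+2$ threads by Presburger satisfiability checks, in elementary time. Lemma 4 supplies an elementary $d$. The lower bounds use the formulas $x\ne y$ and $x<y$. ∎

## K Proof of Theorem 18

**Bounded chains.** Tracked control variables do not lengthen expiry chains. The colour $z$ fixes their values, and restricting $A$ to those values gives a chain for $\mathcal Q$. So let $C$ be the set of all colours, including control, and suppose there is no chain of length $K$.

Take an execution of $P$ with shared states $s_0,\dots,s_T$, and its image in $\tilde P$. Let $H$ be the union, over all local values $x$, of the paths $(t,\chi(s_t,x))_{0\le t\le T}$. Additional threads never change colours, so $H$ is a route graph. It contains the colours of all threads.

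Given an antichain, let $A_t$ be the set of colours $c$ such that $(t,c)$ is reachable from an antichain vertex with an earlier time. If the antichain has $|C|\,2^{|C|}K$ vertices, then $K$ of them have the same colour $z$ and the same set $A_t=A$. Their times are distinct, and $z\notin A$.

Let $t<t'$ be two of these times, and let $\chi(s_t,x)\in A\cup\{z\}$. The path of $x$ shows that $\chi(s_{t'},x)\in A_{t'}=A$. So we have an expiry chain of length $K$, a contradiction. Lemma 11 applies with $B=0$ and $M=|C|\,2^{|C|}K$.

**Unbounded chains.** Some pair $(z,A)$ has arbitrarily long chains. Consider the following plain program, which starts with all threads idle and an arbitrary shared state.

- In $\mathsf{inc}$, an idle thread picks a value of colour $z$ and moves to location $\mathsf{on}$.
- In $\mathsf{dec}$, a thread at $\mathsf{on}$ with colour $z$ moves to $\mathsf{done}$.
- In $\mathsf{reset}$, a thread replaces $s$ by any $s'$ such that $\chi(s,x)\in A\cup\{z\}$ implies $\chi(s',x)\in A$ for all $x$.

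In $\tilde P$, threads at $\mathsf{on}$ always have data colours in $A\cup\{z\}$, and a reset sends them all into $A$. The number of threads at $\mathsf{on}$ with colour $z$ therefore behaves as a reset counter, so $\mathrm{Tr}(\tilde P)\subseteq\mathcal L_{\mathsf{reset}}$.

By following a long enough chain, $P$ executes every word of $\mathcal L_{\mathsf{reset}}$. Any repair thus has exactly this trace set, and by Lemma 14 it is not a Petri net. ∎
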